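# The Price of Hashing Implicit Attention in Closed Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashed Implicit Attention for Pixels (IAP) selects $l$ of $L$ image patches by comparing Gaussian sign codes of the keys with the code of a pooled query. Its analysis asks for $O(\epsilon^{-2}\log(LI))$ bits over $I$ steps, but treats the inputs as independent of the hash. We determine how many bits this rule needs against a worst-case environment that sees the selected patches. Consider normalized queries and keys in $\mathbb R^d$, exact softmax features, fixed $l$, sufficiently large $L$, failure probability $1/3$, and $e^{-c\sqrt d}\le\epsilon\le c$. Up to one logarithmic factor, the answer is
$$\epsilon^{-2}\min\{I,\ \sqrt{dI},\ d\sqrt L,\ d/\epsilon\}.$$
If also $\epsilon\ge e^{-d^{1/4}}$ and $L\ge C\epsilon^{-2}\log(d/\epsilon)$, correctness on all inputs takes $\Theta(\epsilon^{-3}d\log d)$ bits, however the code of the pooled query is decoded. For the upper bounds we prove that $O(w^2/\epsilon^3)$ Gaussian hyperplanes give an $\epsilon$-uniform tessellation of any subset of a Euclidean sphere of Gaussian width at most $w$, where $w\ge1$. The exponent 3 is optimal. The best earlier general bound we know of has exponent 4.

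## 1 Introduction

A reinforcement learning agent with an attention bottleneck acts on a few selected patches of each image [2]. Choromanski et al. [1] made this selection scale to large images. Their IAP-rank mechanism pools the feature vectors of all queries into one vector, so that ranking patches becomes a dot-product search.

They also propose to speed up the search by hashing. The pooled query and the keys are replaced by the signs of $b$ Gaussian projections, and the keys with the nearest codes are selected. By [1, Theorem 4.3], $b=O(\epsilon^{-2}\log(LI))$ bits give accuracy $\epsilon$ over $I$ steps with constant probability.

However, the dependence on $I$ comes from a union bound over inputs fixed in advance. In a control loop the hash determines the selected patches, the patches determine the action, and the action determines the next image.

In this paper we measure the cost of that feedback. Our contributions are the following. The parameter ranges are those of the abstract and are stated in full in Sec. 4.

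**Lower bounds.** **1)** Let
$$M=\min\{I,\ \sqrt{dI},\ d\sqrt L,\ d/\epsilon\}.\tag{1}$$
An environment that never changes the keys and reads one bit per step defeats the nearest-code rule unless $b=\Omega(M/\epsilon^2)$. **2)** With enough patches and fewer than $c\,\epsilon^{-3}d\log d$ bits, there are two sets of queries with the same code and no common correct answer.

**Upper bounds.** **1)** For fixed $l$, the first lower bound is tight up to a factor $\log(dL/\epsilon)$. The second is tight up to a constant. **2)** Both matching bounds come from a general theorem on hyperplane tessellations with the optimal power of $\epsilon$. **3)** If the pooled query is left unquantized, $O(\epsilon^{-2}d\log(d/\epsilon))$ bits suffice for all inputs.

## 2 Related Work

IAP builds on the attention agent of Tang et al. [2] and on Performers [3]. Its hash is Charikar's SimHash [4]. Binary codes are also used to select tokens in language models [5].

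Adaptive inputs are known to break linear sketches [6]. A linear number of queries defeats the standard Johnson–Lindenstrauss estimator [7], and attacks of nearly quadratic size apply to general linear $\ell_2$ sketches [8]; see also [9]. The attacks in [7, 8] add up probes with signs given by the answers, as does the boosting attack of Blum and Hardt [10]. We borrow this step. On its own it uses one input dimension per probe and accounts only for the first term of (1). The other three terms come from the interaction between pooling and the sign function. Our upper bound uses the standard device of counting transcripts [11]. Adding noise to the answers is a known defense against adaptivity [12], and our finite-horizon lower bound concerns the noiseless rule of [1].

The study of uniform tessellations by Gaussian width is due to Plan and Vershynin [13], who showed that $O(w^2/\epsilon^6)$ hyperplanes suffice. Oymak and Recht [14] gave a bound in terms of covering numbers and local widths. In terms of $w$ alone it gives $O(w^2\epsilon^{-4}\log(1/\epsilon))$. The conjectured rate $w^2/\epsilon^2$ was refuted by Dirksen, Mendelson and Stollenwerk [15] for randomly shifted hyperplanes. Dirksen and Strachan [16] then constructed a subset of the sphere that needs order $w^2/\epsilon^3$. From these two papers we take the idea that coordinates close to zero are cheap to flip. We show that pooled softmax queries exhibit the cubic rate, that an environment can exploit it without seeing the hash, and that no set is worse.

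## 3 Hashed Implicit Attention in Reinforcement Learning

### 3.1 Hashed IAP-rank - Preliminaries

We use the normalized version of IAP and write $d=d_{QK}\ge2$. Queries $q_i$ and keys $k_i$, for $i\le L$ and $L\ge2$, lie on the unit sphere $S^{d-1}$. After division by its maximum $e^{\sqrt d}$, the softmax kernel is
$$\kappa(q,k)=e^{\beta(q^\top k-1)}=e^{-\beta\|q-k\|^2/2},\qquad\beta=\sqrt d.$$
Let $\phi$ map $S^{d-1}$ to unit vectors of a Hilbert space. The features are *exact* if $\langle\phi(q),\phi(k)\rangle=\kappa(q,k)$. The pooled query and the scores are
$$z=\frac1L\sum_{i=1}^L\phi(q_i),\qquad r_i=\langle z,\phi(k_i)\rangle.$$

Let $G$ have $b$ independent standard Gaussian rows $g_1,\dots,g_b$; the number $b$ is called $m'$ in [1]. For exact features, the coordinates of $G\phi(\cdot)$ are independent Gaussian processes with covariance $\kappa$. Put
$$d_G(x,y)=\frac1b\,\#\{j:\operatorname{sign}(Gx)_j\ne\operatorname{sign}(Gy)_j\}.$$
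Its expectation is $\angle(x,y)/\pi$. *Hashed IAP-rank* selects the $l$ patches with the smallest $d_G(z,\phi(k_i))$. This is the rule analyzed in the proof of [1, Theorem 4.3]. We break ties toward smaller indices.

### 3.2 Hashed IAP-rank - The Closed Loop

The matrix $G$ is drawn once. At each of $I$ steps an *environment* supplies queries and keys and observes the list of selected indices. It knows the parameters and may use earlier observations and its own randomness, but it does not see $G$. As in the theorems of [1], the queries and keys are otherwise arbitrary. The later layers of the policy can be regarded as part of the environment.

## 4 The Theory of Hashed Attention in Closed Loop

We use the accuracy notion of [1]. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Definition 4.1.** A selection is *$\epsilon$-approximate* if it consists of $l$ top entries of some vector $r'$ with $\|r-r'\|_\infty\le\epsilon$. A run *fails* if one of its selections is not $\epsilon$-approximate.

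In particular, a run fails if an omitted patch outscores a selected one by more than $2\epsilon$. Our main result is the following pair of theorems.

**Theorem 4.2 (closed-loop lower bound).** *There is $c>0$ with the following property. Let the features be exact, $e^{-c\sqrt d}\le\epsilon\le c$, $L\ge1/c$, $1\le l\le L/2$ and $I\ge1$. If $b\le cM/\epsilon^2$, then some environment makes hashed IAP-rank fail within $I$ steps with probability at least $0.4$. This environment keeps the keys fixed and observes only whether the first patch was selected.*

**Theorem 4.3 (closed-loop upper bound).** *Let $\phi$ be any $d$-Lipschitz unit-norm feature map, for instance the exact one. Let $\epsilon,p\in(0,1/2)$ and $B_1=Il\log L$. Against every environment, hashed IAP-rank fails with probability at most $p$ if*
$$b\ge\frac C{\epsilon^2}\left(\min\left\{B_1,\ \sqrt{B_1d\log d},\ d\sqrt L\log\frac{dL}\epsilon,\ \frac{d\log d}\epsilon\right\}+\log\frac1p\right).$$
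*If the inequality holds with either of the last two terms of the minimum, then with probability at least $1-p$ the selection is $\epsilon$-approximate for all inputs simultaneously.*

The minimum is at most $lM\log(dL/\epsilon)$, so the theorems match up to one logarithm for fixed $l$. The required length first grows linearly with the horizon, then as its square root, and then saturates. In the range of Theorem 4.2, if $d\ge C\log L$, the length prescribed in [1] for $p=1/3$ is already too short for a horizon of order $\log L$.

Here is an informal account of (1). The environment tunes $n^2$ distant queries, spending $h$ probes on each. Their average has feature norm about $1/n$, yet it moves $Gz$ by about $\sqrt h$ in a chosen direction. Aimed at the $b/n$ coordinates nearest to zero, this movement biases a hashed score by about $\sqrt{nh/b}$. Up to constants, the constraints are $n^2h\le I$, $h\le d$, $n^2\le L$ and $1\le n\le1/\epsilon$. The largest feasible value of $nh$ is $M$.

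In the last regime, a better decoder does not help.

**Theorem 4.4 (collisions).** *There are $c,C>0$ with the following property. Let the features be exact, $e^{-d^{1/4}}\le\epsilon\le c$, $L\ge C\epsilon^{-2}\log(d/\epsilon)$, $1\le l\le L/2$ and $b\le c\,\epsilon^{-3}d\log d$. For a suitable fixed set of keys, with probability at least $0.9$ there are two sets of $L$ queries that have the same code $\operatorname{sign}(Gz)$ and no common $\epsilon$-approximate selection.*

This applies to every rule that sees the queries only through their pooled code, even one that knows $G$ and the exact keys. Theorem 4.3 matches it up to a constant.

The upper bounds rest on a result that does not involve attention. For a set $T$ of unit vectors, define
$$w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle,\qquad\mathcal E(T)=\sup_{x,y\in T}\left|d_G(x,y)-\frac{\angle(x,y)}\pi\right|.$$
Let $N(T,\delta)$ be the smallest size of a $\delta$-net contained in $T$, and let $w_\delta=\sup_{x\in T}w(\{y\in T:\|y-x\|\le\delta\})$. In infinite dimension we assume that $T$ has a finite Dudley integral, and we use continuous versions of the Gaussian processes.

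**Theorem 4.5 (tessellations).** *Let $w\ge\max\{1,w(T)\}$. Then*
$$\mathbb E\,\mathcal E(T)\le C(w^2/b)^{1/3}.$$
*Suppose also that $B\ge1$, and that $\log N(T,\tau)\le B$ and $w_\tau\le\tau\sqrt B$ for some $0<\tau\le1/b$. This holds, for example, if $|T|\le e^B$. Then*
$$\mathbb E\,\mathcal E(T)\le C\sqrt{\min\{B,\ w\sqrt B\}/b}.$$

Finally, a small change to the algorithm removes the cubic rate. The estimator below is familiar from one-bit compressed sensing [17], and its analysis is routine.

**Proposition 4.6 (unquantized pooled query).** *Let $\phi$ and $\epsilon$ be as in Theorem 4.3, and rank the patches by $(Gz)^\top\operatorname{sign}(G\phi(k_i))$. If $b\ge C\epsilon^{-2}d\log(d/\epsilon)$, then with probability at least $0.9$ the selection is $\epsilon$-approximate for all inputs and all $L$.*

The key codes are unchanged, and ranking still takes $O(Lb)$ arithmetic operations once $Gz$ is known.

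**Trigonometric features.** The normalized trigonometric map of [1], with frequencies $\omega_1,\dots,\omega_m$, is $d$-Lipschitz whenever $m^{-1}\sum_i\|\omega_i\|^2\le d^{3/2}$. The upper bounds then apply directly. The lower bounds apply for all sufficiently large $m$, with an arbitrarily small loss in probability. Indeed, each construction draws its inputs from a fixed finite set, on which the Gram matrix converges to that of $\kappa$. Its outcome depends only on strict score gaps and on the signs of finitely many Gaussian variables of positive variance.

## 5 Conclusion

For fixed $l$ and in the stated ranges, we determined the closed-loop code length of hashed IAP-rank up to one logarithm, and its all-input code length up to a constant. The logarithmic dependence on the horizon does not survive worst-case feedback. The cubic dependence on accuracy is caused by quantizing after pooling, and it is the worst possible for a Gaussian tessellation.

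The remaining logarithm and the dependence on a growing $l$ are open. Our lower bounds concern adversarial environments in high dimension, and we make no claim about the benchmarks of [1].

## A APPENDIX: The Price of Hashing Implicit Attention in Closed Loop

### A.1 Standard Tools

Let $\Phi$ be the standard normal distribution function. Besides symmetrization and the classical inequalities of Chernoff, Bernstein, McDiarmid, Pinsker and Berry–Esseen, we use the following.

- **Gaussian concentration** [18]. A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Kt$ with probability at most $e^{-t^2/2}$.
- **Sudakov and Dudley** [18]. A $\delta$-separated set $P$ has $w(P)\ge c\delta\sqrt{\log|P|}$. Every $T$ has $w(T)\le C\int_0^\infty\sqrt{\log N(T,t)}\,dt$.
- **Sudakov–Fernique** [19]. If Gaussian processes $X,Y$ have the same mean function and $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
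- **Transport** [20]. A random vector $Y$ can be coupled with a standard Gaussian $Y^0$ so that $\mathbb E\|Y-Y^0\|^2\le2\,\mathrm{KL}(Y\|Y^0)$.
- **Change of measure.** For every event $E$, $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$. This follows from data processing.
- **Local limit theorem** (Platonov; see [21]). A sum $S$ of independent Bernoulli variables with variance $s^2$ satisfies $\sup_k|s\,\mathbb P(S=k)-\Phi'((k-\mathbb ES)/s)|\le C/s$.

### A.2 Proofs

#### A.2.1 Proof of Theorem 4.2

We first describe an attack with integer parameters $n,h$ satisfying
$$n\ge n_0,\qquad1\le h\le d/2,\qquad3n^2\le L,\qquad3n^2h\le I,\qquad n^3h\le b\le c_0nh/\epsilon^2.\tag{2}$$
Here $n_0$ is a large absolute integer and $c_0$ is a small absolute constant. Step 7 chooses $n$ and $h$. Put
$$N=b/n\ge n^2h,\qquad\theta=18n\epsilon\le18\sqrt{c_0}\le\tfrac12.$$

**Step 1: the points.** We use $S=n^2+2n+3$ *sites*: $n$ anchors, $n$ test sites, $n^2$ workers, and three sites named $+,-,*$. Each of $n,h,b,S$ is at most $(d/\epsilon)^C$.

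Give each site $\alpha\ne*$ a unit vector $u_\alpha\in\mathbb R^{\lceil d/2\rceil}$, with pairwise distances at least 1. This is possible because that sphere contains $e^{\Omega(d)}$ such points. Choose a unit vector $u_*$ with
$$e^{-(\beta-1)\|u_*-u_-\|^2/2}=\theta.$$
Let $\eta=e^{-(\beta-1)/8}$. Our range of $\epsilon$ gives $\eta<\epsilon<\theta$, so $\|u_*-u_-\|\le1/2$.

For $v\in S^{h-1}$ define the unit vector $x(\alpha,v)=(\sqrt{1-1/\beta}\,u_\alpha,\ v/\sqrt\beta)$, padded with zeros. Then
$$\kappa\big(x(\alpha,v),x(\alpha',v')\big)=\Gamma_{\alpha\alpha'}\,e^{v^\top v'-1},\qquad\Gamma_{\alpha\alpha'}=e^{-(\beta-1)\|u_\alpha-u_{\alpha'}\|^2/2}.$$
Let $\Gamma^0$ be the identity matrix with the entries $(*,-)$ and $(-,*)$ changed to $\theta$. Every entry of $\Gamma-\Gamma^0$ has absolute value at most $\eta$.

At sites other than workers we use only the point $x_\alpha=x(\alpha,e_1)$. The first $l$ keys are $x_+$, and the other $L-l\ge l$ keys are $x_-$.

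In Steps 2–5 we analyze an *ideal model*, in which the vectors $\xi_\alpha(v)=G\phi(x(\alpha,v))\in\mathbb R^b$ have covariance given by $\Gamma^0$ in place of $\Gamma$. Write $g^\pm=\xi_\pm(e_1)$. Different sites are now independent, except that
$$\xi_*(e_1)=\theta g^-+\sqrt{1-\theta^2}\,Z$$
for a standard Gaussian vector $Z$ independent of the other sites. Set
$$y=\tfrac12(\operatorname{sign}g^+-\operatorname{sign}g^-),\qquad D(a)=\sum_jy_j\operatorname{sign}a_j.$$
If $D(Gz)\ge0$, the rule selects the first $l$ patches. Otherwise it selects none of them. We call these answers 1 and 0.

**Step 2: the environment.** Let $J=\lfloor L/(3n^2)\rfloor$, so that $3n^2J\le L\le6n^2J$. Define
$$s_1=\frac{L-Jn}{Jn},\qquad s_2=\frac{L-Jn^2-Jn}{Jn}.$$
Both lie in $[n,6n]$. To *probe* a point $x$ with an anchor, submit $Jn$ queries equal to $x$ and put all the others at the anchor. If $A$ and $X$ are the Gaussian vectors of the anchor and of $x$, the answer is
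$$f_A(X)=\mathbf 1\{D(s_1A+X)\ge0\}.$$
The environment works in three stages.

1. *Calibrate.* Probe all $n$ test points with each anchor. Keep the first anchor whose average answer is in $[0.2,0.8]$. Stop if there is none.
2. *Tune.* With that anchor, probe $x(\alpha,e_t)$ for each worker $\alpha$ and each $t\le h$. Let the $t$-th coordinate of $v_\alpha$ be $h^{-1/2}$ if the answer is 1, and $-h^{-1/2}$ otherwise.
3. *Pool.* Submit $J$ copies of each $x(\alpha,v_\alpha)$ and $Jn$ copies of $x_*$, with the remaining queries at the anchor.

This takes $n^2+n^2h+1\le I$ steps. At the last step the true score of $x_-$ is at least $\theta Jn/L\ge3\epsilon$, and that of $x_+$ is at most $\eta<\epsilon$. So the run fails if the last answer is 1. That answer is $\mathbf 1\{D(o+V)\ge0\}$, where
$$o=s_2A+\theta g^-,\qquad V=\frac1n\sum_{\text{workers }\alpha}Y_\alpha+\sqrt{1-\theta^2}\,Z,\qquad Y_\alpha=\xi_\alpha(v_\alpha).$$

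**Step 3: calibration.** For an anchor with vector $A$, consider $D(s_1A+X)$ as a function of an independent standard Gaussian $X$. Let $\varsigma_A^2$ be its variance and $p_A$ the probability that it is nonnegative. Its mean is
$$\mu_A=\sum_jy_j\big(2\Phi(s_1A_j)-1\big).$$
Put $\sigma^2=2-\theta^2$. Call the anchor *regular* if the following hold.

- (a) The set $\mathcal J=\{j:y_j\ne0,\ |A_j|\le1/n,\ |g_j^-|\le1\}$ has at least $cN$ elements.
- (b) $\sum_j(e^{-|s_1A_j|}+e^{-|o_j|})\le CN$.
- (c) $\big|\sum_jy_j(2\Phi(o_j/\sigma)-1)-\mu_A\big|\le18\epsilon b+20\sqrt b$.

Each row belongs to $\mathcal J$ with probability of order $1/n$, and each summand in (b) is bounded and has mean at most $2/n$. By Chernoff's bound, (a) and (b) hold except with probability $2e^{-cN}$.

The difference in (c) is a sum of the i.i.d. variables $Q_j=2y_j(\Phi(o_j/\sigma)-\Phi(s_1A_j))$. Averaging over $A_j$ turns the two values of $\Phi$ into $\Phi(\theta g_j^-/\sqrt{\sigma^2+s_2^2})$ and $1/2$. Hence $|\mathbb EQ_j|\le\theta/n=18\epsilon$. The angle formula for Gaussian signs gives
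$$\mathbb E\big|\Phi(o_j/\sigma)-\mathbf 1\{A_j>0\}\big|\le\frac{\sqrt2}{\pi n},\qquad\mathbb E\big|\Phi(s_1A_j)-\mathbf 1\{A_j>0\}\big|\le\frac1{\pi n}.$$
Thus $\mathbb EQ_j^2\le2\,\mathbb E|Q_j|\le4/n$. By Chebyshev's inequality, (c) fails with probability at most $1/(100n)$. For large $n_0$, all anchors are therefore regular with probability at least $0.98$.

For a standard normal $g$ and $1\le s\le\sqrt2$, we have
$$\operatorname{Var}\operatorname{sign}(t+sg)\le Ce^{-|t|}.\tag{3}$$
This variance is bounded below when $|t|\le6$. So a regular anchor has $cN\le\varsigma_A^2\le CN$. By Berry–Esseen, there is $c_1>0$ such that a regular anchor with $|\mu_A|\le c_1\sqrt N$ has $p_A\in[0.3,0.7]$.

Except with probability $e^{-cb}$, the vector $y$ has at least $b/3$ nonzero entries. Given such a $y$, the variables $\mu_A$ of different anchors are independent. Each is a sum of at least $b/3$ independent symmetric terms, bounded by 1 and of variance at least $1/2$. Since $b\ge n^3$, Berry–Esseen gives
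$$\mathbb P\big(|\mu_A|\le c_1\sqrt N\mid y\big)\ge c/\sqrt n-C/\sqrt b\ge c'/\sqrt n.$$
Some anchor meets this condition except with probability $e^{-c'\sqrt n}$. Moreover, all test averages are within $0.1$ of the corresponding $p_A$, except with probability $2ne^{-0.02n}$.

So, with probability at least $0.95$, calibration returns a regular anchor with $p_A\in[0.1,0.9]$. The one-sided Chebyshev inequality then gives
$$|\mu_A|\le3\varsigma_A\le3\sqrt b.\tag{4}$$
Condition on such values of the key, anchor and test vectors. The workers and $Z$ keep their distributions, and the $Y_\alpha$ are i.i.d.

**Step 4: the mean of a tuned query.** Let $\lambda=\mathbb E[f_A(X)X]$. If $y_j=0$, then $\lambda_j=0$. For $y_j\ne0$, put $I_j=\mathbf 1\{y_j(s_1A_j+X_j)>0\}$. Then $f_A=\mathbf 1\{\sum_jI_j\ge k\}$, where $k=\lceil|\operatorname{supp}y|/2\rceil$. Conditioning on the other coordinates gives
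$$y_j\lambda_j=\Phi'(s_1A_j)\ \mathbb P\Big(\sum_{i\ne j}I_i=k-1\Big).$$
The sum on the right has variance of order $N$. By (4), its mean is within four standard deviations of $k-1$. The local limit theorem shows that the probability is of order $N^{-1/2}$. Therefore
$$0\le y_j\lambda_j\le C/\sqrt N\ \text{ for all }j,\qquad y_j\lambda_j\ge c/\sqrt N\ \text{ for }j\in\mathcal J.\tag{5}$$

Fix a worker and write its process as $\xi(v)=e^{-1/2}\xi_0+U(v)$. Here $\xi_0$ is standard Gaussian, and $U$ is independent of it with coordinate covariance $e^{-1}(e^{v^\top v'}-1)$. The vectors $U(e_t)$ are independent, so for each fixed $v$,
$$\mathbb E[\xi(v)\mid\xi_0,U(e_1),\dots,U(e_h)]=e^{-1/2}\xi_0+\sum_t\frac{e^{v_t}-1}{e-1}\,U(e_t).$$
The tuned vector takes finitely many values and is a function of the conditioning variables, so we may substitute it for $v$. Its coordinates satisfy
$$e^{v_t}=e^{-1/\sqrt h}+2\sinh(h^{-1/2})\,f_A(\xi(e_t)).$$
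Also $\mathbb E[U(e_t)\mid\xi(e_t)]=(1-e^{-1})\xi(e_t)$. Taking expectations yields
$$\mathbb EY_\alpha=\frac{2h}e\sinh(h^{-1/2})\,\lambda.$$
The coefficient lies between $0.7\sqrt h$ and $\sqrt h$. By (5) and $n^2h\le N$, the vector $\nu=\mathbb EV=n\,\mathbb EY_\alpha$ satisfies
$$y_j\nu_j\ge0\ \text{ and }\ |\nu_j|\le C\ \text{ for all }j,\qquad y_j\nu_j\ge cn\sqrt{h/N}\ \text{ for }j\in\mathcal J.\tag{6}$$

**Step 5: the last answer.** First replace $V$ by a Gaussian vector $V'\sim\mathcal N(\nu,\sigma^2\mathrm{Id})$. Then
$$\mathbb ED(o+V')=\sum_jy_j\big(2\Phi((o_j+\nu_j)/\sigma)-1\big).$$
By (6), the shift $\nu$ decreases no term. On $\mathcal J$ we have $|o_j|\le7$, so it increases each of those terms by at least $cn\sqrt{h/N}$. Combining (a), (c) and (4), and using $n\sqrt{hN}=\sqrt{nhb}$, we obtain
$$\mathbb ED(o+V')\ge c\sqrt{nhb}-18\epsilon b-23\sqrt b.$$
This constant $c$ does not depend on $c_0$ or $n_0$. By (2), $\epsilon b\le\sqrt{c_0nhb}$ and $\sqrt b\le\sqrt{nhb/n_0}$. For small $c_0$ and large $n_0$, the mean is thus at least $\frac c2n\sqrt{hN}$.

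The variance is at most $CN$ by (b), (3) and (6). Since $n\sqrt{hN}\le N$, Bernstein's inequality gives
$$\mathbb P(D(o+V')<0)\le e^{-cn^2h}.\tag{7}$$

We now compare $V$ with $V'$. Each $Y_\alpha$ is chosen from $2^h$ standard Gaussian vectors, so its density relative to the standard Gaussian is at most $2^h$. By the transport inequality, we can write $Y_\alpha=Y_\alpha^0+\Delta_\alpha$, independently across workers, with $Y_\alpha^0$ standard Gaussian and $\mathbb E\|\Delta_\alpha\|^2\le2h\log2$. Hence
$$V=\nu+\frac1n\sum_\alpha Y_\alpha^0+\sqrt{1-\theta^2}\,Z+\zeta,\qquad\zeta=\frac1n\sum_\alpha(\Delta_\alpha-\mathbb E\Delta_\alpha),$$
where $\mathbb E\|\zeta\|^2\le2h\log2$. Without $\zeta$, this vector has the law of $V'$. Conditioning on everything except $Z$ and using joint convexity of relative entropy,
$$\mathrm{KL}(V\|V')\le\frac{\mathbb E\|\zeta\|^2}{2(1-\theta^2)}\le h.$$
Change of measure and (7) give $\mathbb P(D(o+V)<0)\le C/n^2$. For large $n_0$, the attack therefore succeeds in the ideal model with probability at least $0.9$.

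**Step 6: the true covariance.** Couple the two models by applying $\Gamma^{1/2}$ and $(\Gamma^0)^{1/2}$ to the same independent processes. The inequality
$$\|\Gamma^{1/2}-(\Gamma^0)^{1/2}\|_{\rm op}^2\le\|\Gamma-\Gamma^0\|_{\rm op}\le S\eta$$
bounds the variance of the difference in any row at any point. At most $S(2^h+h)$ points can be used. So, with probability at least $0.99$, all differences are at most
$$\tau=C\sqrt{S\eta\,(h+\log(Sb))}.$$
On this event, each coordinate of a key vector, a probe vector $s_1A+X$, or the last vector $o+V$ changes by at most $8n\tau$.

Consider the keys, all possible probes, and the last vector of the ideal run. Together they have at most $(d/\epsilon)^C$ coordinates. In the ideal model each coordinate has density at most 1; for the last vector, condition on everything except $Z$. The probability that one of them is within $8n\tau$ of zero is at most $(d/\epsilon)^C\sqrt\eta$. This is below $0.01$ if the constant in $e^{-c\sqrt d}\le\epsilon\le c$ is small, which also forces $d$ to be large. The two runs therefore coincide with probability at least $0.98$.

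**Step 7: the parameters.** Suppose first that $\epsilon^2b\le10^{-4}$. Use only the sites $+,-,*$, with $\theta=3\epsilon$, and run one step with all queries at $x_*$. The answer 1 is wrong. If $\xi_*(e_1)$ were independent of the keys, that answer would have probability at least $1/2$ by symmetry. The ideal model has relative entropy $-\frac b2\log(1-\theta^2)\le9b\epsilon^2$ from this independent one. Pinsker's inequality and the coupling of Step 6 give failure probability at least $0.45$.

Otherwise put
$$t=\max\{\epsilon^2b/c_0,\ n_0\},\qquad n=\max\{n_0,\lceil3t/d\rceil\},\qquad h=\lceil t/n\rceil.$$
With $K=\max\{1/c_0,10^4n_0\}$ we have $t\le K\epsilon^2b\le KcM$, where $c$ is now the constant of the theorem. As $d$ is large, $h\le d/2$, $n\le t$, and $t\le nh\le2t$. In particular, $b\le c_0nh/\epsilon^2$. From $n\le n_0+3t/d$ and (1), we get
$$\frac n{\sqrt L}\le n_0\sqrt c+3Kc,\qquad n\epsilon\le(n_0+3K)c,\qquad3n^2h\le(6n_0Kc+18K^2c^2)I.$$
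Finally, $n^3h\le2tn^2\le2Kb(n\epsilon)^2$. All of (2) holds once $c$ is small enough. ∎

#### A.2.2 Proof of Theorem 4.5

For $0<\delta\le1$, fix a smallest $\delta$-net $\mathcal N_\delta\subseteq T$. Let $x^\delta$ be a net point nearest to $x$, and put
$$H_\delta=\log(2|\mathcal N_\delta|),\qquad R_\delta=\sup_{x\in T}d_G(x,x^\delta).$$

**Lemma A.1.** $\displaystyle\mathbb ER_\delta\le C\Big(\delta+\frac{H_\delta}b+\frac{w_\delta^2}{\delta^2b}\Big)$.

*Proof.* Fix $x_0\in\mathcal N_\delta$ and let $a=Gx_0$. Each $x\in T$ within $\delta$ of $x_0$ has the form $\alpha x_0+v$, with $\alpha\ge1/2$, $v\perp x_0$ and $\|v\|\le\delta$. The set $\mathcal V$ of these $v$ has width at most $w_\delta$, and $(Gv)_{v\in\mathcal V}$ is independent of $a$. With absolute values and positive parts taken coordinatewise, define
$$F=\sup_{v\in\mathcal V}\big\|(|Gv|-|a|/4)_+\big\|_2,\qquad S=\sum_je^{-|a_j|/\delta}.$$
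A sign change in row $j$ requires $|(Gv)_j|\ge|a_j|/2$. At most $eS$ rows have $|a_j|\le\delta$. Every other changed row contributes at least $\delta^2/16$ to the squared norm defining $F$. Thus
$$b\,d_G(x,x_0)\le eS+16F^2/\delta^2.\tag{8}$$

By duality,
$$F=\sup_{v\in\mathcal V,\ \|u\|_2\le1}\big\{u^\top Gv-|u|^\top|a|/4\big\}.$$
We have $\|u\otimes v-u'\otimes v'\|^2\le2\delta^2\|u-u'\|^2+2\|v-v'\|^2$. So, given $a$, Sudakov–Fernique lets us replace $u^\top Gv$ by $\sqrt2(\delta u^\top g+\langle g',v\rangle)$, where $g,g'$ are independent standard Gaussians. This gives
$$\mathbb E[F\mid a]\le\sqrt2\,w_\delta+\mathbb E_g\big\|(\sqrt2\delta|g|-|a|/4)_+\big\|_2\le\sqrt2\,w_\delta+C\delta\sqrt S.$$
The last step uses $\mathbb E(\sqrt2|g_j|-t/4)_+^2\le Ce^{-t}$.

Given $a$, the function $F$ is $\delta$-Lipschitz in the rest of $G$. By Gaussian concentration, $W=(F-\mathbb E[F\mid a])_+/\delta$ satisfies $\mathbb Ee^{W^2/4}\le2$. The summands of $S$ are independent, lie in $[0,1]$ and have mean at most $\delta$, so $\mathbb Ee^S\le e^{2b\delta}$.

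The right side of (8) is at most $C(S+W^2+w_\delta^2/\delta^2)$. The inequality $\mathbb E\max_iX_i\le\log\sum_i\mathbb Ee^{X_i}$ gives
$$\mathbb E\max_{x_0}S\le H_\delta+2b\delta,\qquad\mathbb E\max_{x_0}W^2\le4H_\delta.$$
The lemma follows. ∎

We turn to the theorem. Put $\delta_0=(w^2/b)^{1/3}$. Sudakov's inequality gives $H_\delta\le Cw^2/\delta^2$. By the lemma,
$$\mathbb ER_\delta\le C\delta\qquad\text{for }\delta_0\le\delta\le1.\tag{9}$$

Let $f_{x,y}(j)$ indicate that row $j$ separates $x$ from $y$. By symmetrization, with independent uniform signs $\varepsilon_j$,
$$\mathbb E\,\mathcal E(T)\le2\,\mathbb E\sup_{x,y}\Big|\frac1b\sum_j\varepsilon_jf_{x,y}(j)\Big|.$$
We bound this by chaining through the pairs $(x^\delta,y^\delta)$. There are three kinds of terms.

- Starting at scale $\delta$ costs at most $C\sqrt{H_\delta/b}$, by the maximal inequality for sub-Gaussian variables.
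- Stopping at scale $\delta$ costs at most $2\,\mathbb ER_\delta$, since $f_{x,y}$ and $f_{x^\delta,y^\delta}$ differ in at most $2bR_\delta$ rows.
- A link between scales $\delta$ and $\delta'$ has at most $|\mathcal N_\delta|^2|\mathcal N_{\delta'}|^2$ possible increments, each supported on at most $2b(R_\delta+R_{\delta'})$ rows. By the maximal inequality given $G$, followed by Jensen's inequality, it costs at most
$$C\sqrt{(\mathbb ER_\delta+\mathbb ER_{\delta'})(H_\delta+H_{\delta'})/b}.\tag{10}$$

Take $\delta\in[\delta_0,1]$. Start at the scale $2^i\delta\in(1/2,1]$ and halve until reaching $\delta$. By (9) and (10), the link ending at scale $s$ costs at most $Cw/\sqrt{sb}$. These costs form a geometric series, so the start and the links together cost at most $Cw/\sqrt{\delta b}$.

Stopping at $\delta=\delta_0$ gives the total $C(w/\sqrt{\delta_0b}+\delta_0)=2C\delta_0$. This proves the first bound when $\delta_0\le1$. Otherwise it is trivial.

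For the second bound, Lemma A.1 gives $\mathbb ER_\tau\le CB/b$. Starting and stopping at $\tau$, and using $\mathcal E(T)\le1$, we get $\mathbb E\,\mathcal E(T)\le C\sqrt{B/b}$. It remains to treat the case $\delta:=w/\sqrt B<1$, in which the target is
$$\sqrt{w\sqrt B/b}=w/\sqrt{\delta b}=\sqrt{\delta B/b}.$$
If $\delta<\delta_0$, the target exceeds $\delta_0$ and the first bound suffices. If $\delta\ge\delta_0$, then $H_\delta\le CB$ and $B/b\le\delta$. Chain down to $\delta$, add one link to $\tau$, and stop. The extra link and the stop cost at most $C(\sqrt{\delta B/b}+B/b)\le2C\sqrt{\delta B/b}$. ∎

#### A.2.3 Proof of Theorem 4.3

Exact features are $\sqrt\beta$-Lipschitz, since $2-2e^{-\beta t^2/2}\le\beta t^2$. For any $d$-Lipschitz $\phi$ and $\delta\le1$, the set $\phi(S^{d-1})$ has a $\delta$-net of size at most $(3d/\delta)^d$. Dudley's inequality gives
$$\mathbb E\sup_q|\langle g,\phi(q)\rangle|\le w:=C\sqrt{d\log d}.$$

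Condition on the randomness of the environment. Each step has at most $L^l$ outcomes. So all pooled queries and key features that can occur lie in a set, independent of $G$, of size at most $2(L+1)L^{l(I-1)}\le e^{3B_1}$. Taking the supremum over these vectors, define
$$\mathcal D=\sup_{z,k}\ \|z\|\left|d_G(z,\phi(k))-\frac{\angle(z,\phi(k))}\pi\right|,$$
where $z=0$ contributes zero. The selected patches are top entries of $r_i'=\|z\|\cos(\pi d_G(z,\phi(k_i)))$, and $\|r-r'\|_\infty\le\pi\mathcal D$. It suffices to show that $\mathcal D\le\epsilon/\pi$.

For $\rho=1,\frac12,\frac14,\dots$, let $T_\rho$ consist of the key features and the vectors $z/\|z\|$ with $\rho/2<\|z\|\le\rho$. Then
$$\mathcal D\le\sum_\rho\rho\,\mathcal E(T_\rho),\qquad w(T_\rho)\le2w/\rho,\qquad\log|T_\rho|\le3B_1.$$
Rounding each of the $L$ queries to a net also gives $\log N(T_\rho,\delta)\le CLd\log(d/(\rho\delta))$ for $\delta\le1$. By Dudley's inequality, the second hypothesis of Theorem 4.5 then holds with $\tau=1/b$ and $B=CLd\log(db/\rho)$.

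Apply Theorem 4.5 to each $T_\rho$, with both choices of $B$. In each resulting bound on $\rho\,\mathbb E\,\mathcal E(T_\rho)$, the dependence on $\rho$ is at most $C\rho^{1/3}$, which is summable. Therefore
$$\mathbb E\mathcal D\le C\min\left\{\sqrt{\frac{B_1}b},\ \sqrt{\frac{w\sqrt{B_1}}b},\ \sqrt{\frac{d\sqrt L\log(db)}b},\ \Big(\frac{w^2}b\Big)^{1/3}\right\}.$$
The assumption on $b$ makes this at most $\epsilon/(2\pi)$. Changing one row of $G$ changes $\mathcal D$ by at most $1/b$. McDiarmid's inequality gives
$$\mathbb P(\mathcal D>\epsilon/\pi)\le e^{-b\epsilon^2/(2\pi^2)}\le p.$$

The last two estimates on $\mathbb E\mathcal D$ do not use the size of $T_\rho$. They remain valid when the supremum runs over all inputs. ∎

#### A.2.4 Proof of Theorem 4.4

The assumptions force $d$ to be large. By volume, $S^{d-1}$ contains a $d^{-1/12}$-separated set $P$ with at least $d^{d/13}$ points. Distinct points of $P$ have kernel value at most
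$$\eta=e^{-d^{1/3}/2}\le(\epsilon/d)^{10}.$$
Choose three points $x_0,x_+,x_-\in P$. Use $l$ keys equal to $x_+$ and $L-l$ keys equal to $x_-$. Let $n=\lceil100\epsilon^{-2}\log(d/\epsilon)\rceil$, and split the rest of $P$ into groups $P_1,\dots,P_n$ of size at least $d^{d/14}$.

Put $t=\lceil3\epsilon L\rceil/L\in[3\epsilon,4\epsilon]$ and $J=\lfloor L/(2n)\rfloor$. Then $Jn/L\in[1/4,1/2]$ and $\alpha:=1-t-Jn/L\ge1/3$. For points $x_i\in P_i$ to be chosen, consider
$$z^+=(1-t)\phi(x_0)+t\phi(x_+),\qquad z^-=\alpha\phi(x_0)+t\phi(x_-)+\frac JL\sum_{i=1}^n\phi(x_i).$$
Both are averages of $L$ query features. Under $z^\pm$, the key $x_\pm$ scores at least $3\epsilon$ and the other key scores at most $\eta$. No selection is $\epsilon$-approximate for both. We will choose the $x_i$ so that the codes agree.

**The required correction is short.** Define
$$s=\operatorname{sign}(Gz^+),\qquad o=G\big(\alpha\phi(x_0)+t\phi(x_-)\big),\qquad\Delta_j=s_j(\epsilon-s_jo_j)_+.$$
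With $\alpha'=\alpha/(1-t)\in[1/3,1]$, we have $o=\alpha'Gz^++a$, where $a=tG(\phi(x_-)-\alpha'\phi(x_+))$. Consequently,
$$|\Delta_j|\le\big(\epsilon+|a_j|-|(Gz^+)_j|/3\big)_+.$$
Given $G\phi(x_\pm)$, the variable $(Gz^+)_j$ is Gaussian with variance at least $1/4$, so its density is at most 1. Hence
$$\mathbb E\Delta_j^2\le C\,\mathbb E(\epsilon+|a_j|)^3\le C\epsilon^3.$$
With probability at least $0.99$, we have $\|\Delta\|_2\le C\sqrt{b\epsilon^3}$. Let $u=\Delta/\|\Delta\|_2$, or $u=s/\sqrt b$ if $\Delta=0$. In both cases $s_ju_j\ge0$ for all $j$.

**Distant queries supply it.** Let $E$ be the span of $\phi(x_0),\phi(x_+),\phi(x_-)$, and let $\Pi$ be the projection onto $E^\perp$. For every other $x\in P$, we have $\|\phi(x)-\Pi\phi(x)\|\le2\eta$. In particular, the vectors $\Pi\phi(x)$ are 1-separated.

Condition on $G|_E$, which determines $u$. Choose $x_i\in P_i$ to maximize $u^\top G\Pi\phi(x_i)$. By Sudakov's inequality and Gaussian concentration, all $n$ maxima exceed $c_2\sqrt{d\log d}$ with probability at least $0.99$, for an absolute constant $c_2>0$. Put $v=\frac JL\sum_i\Pi\phi(x_i)$. If the constant in the bound on $b$ is small, then
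$$W:=u^\top Gv\ge\tfrac14c_2\sqrt{d\log d}\ge\|\Delta\|_2.$$

**The remainder changes no sign.** We have
$$Gz^-=o+Wu+(\mathrm{Id}-uu^\top)Gv+Gv',$$
where $v'\in E$ and $\|v'\|\le\eta$. Given $G|_E$, the choice of $v$ depends only on $u^\top G\Pi$, which is independent of $(\mathrm{Id}-uu^\top)G\Pi$. Also $\|v\|^2\le(1/n+\eta)/4\le1/n$. So the third term has conditionally centered Gaussian coordinates of variance at most $1/n$. Its sup norm exceeds $\epsilon/3$ with probability at most $2be^{-n\epsilon^2/18}\le0.01$.

By Markov's inequality, $\|G|_E\|_F\le\sqrt{300b}$ with probability at least $0.99$. The fourth term then has sup norm at most $\eta\sqrt{300b}\le\epsilon/3$.

On the intersection of these four events, every row satisfies
$$s_j(Gz^-)_j\ge s_jo_j+|\Delta_j|-2\epsilon/3\ge\epsilon/3>0.$$
Hence $\operatorname{sign}(Gz^-)=\operatorname{sign}(Gz^+)$. ∎

#### A.2.5 Proof of Proposition 4.6

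Let $T=\phi(S^{d-1})$ and
$$\Lambda(x,y)=\sqrt{\pi/2}\;b^{-1}(Gx)^\top\operatorname{sign}(Gy).$$
For unit $y$, its mean is $\langle x,y\rangle$. Since $\Lambda$ is linear in $x$, the score error for every pooled query is at most
$$\mathcal S=\sup_{x,y\in T}|\Lambda(x,y)-\langle x,y\rangle|.$$

Take $\tau=1/b$ and $B=Cd\log(db)\le b$. As in Sec. A.2.3, $H_\tau\le B$ and $w_\tau\le\tau\sqrt B$, so Lemma A.1 gives $\mathbb ER_\tau\le CB/b$. The summands of $\Lambda$ are sub-Gaussian, so the expected largest error over pairs of net points is at most $C\sqrt{B/b}$.

Rounding to the net changes $\langle x,y\rangle$ by at most $2\tau$. By Cauchy–Schwarz, it changes $\Lambda(x,y)$ by at most
$$Cb^{-1/2}\big(\|G(x-x^\tau)\|_2+\|Gx^\tau\|_2\sqrt{R_\tau}\big).$$
Gaussian concentration and a union bound over the net give
$$\mathbb E\sup_x\langle g,x-x^\tau\rangle^2\le C\tau^2B,\qquad\mathbb E\sup_x\|Gx^\tau\|_2^2\le C(b+B).$$
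Combining these estimates yields $\mathbb E\mathcal S\le C\sqrt{B/b}\le\epsilon/10$. Markov's inequality completes the proof. ∎
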